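# How far Bernstein type inequalities for regenerative Markov chains can be sharpened

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a centered additive functional with positive asymptotic variance of a positive recurrent regenerative Markov chain. We assume that its maximal partial sum within a block, the initial block included, has an exponential moment. We prove that Bernstein's inequality then holds with the exact asymptotic variance if and only if the return time has tail $O(t^{-3/2})$. Necessity requires only a third moment of the block sums. The best scale constant is bounded explicitly from both sides. For tails asymptotic to $ct^{-p}$, $1<p<3/2$, we find its exact rate of explosion as the variance factor tends to one. For a general aperiodic positive Harris chain and a bounded centered function with positive asymptotic variance, supported by a small set, the inequality holds if and only if the $\beta$-mixing coefficients are $O(n^{-1/2})$.

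*Key words and phrases.* Bernstein's inequality, lower bounds, regenerative Markov chain, absolute regularity.

## 1. Introduction

For independent summands, the Gaussian part of Bernstein's inequality is exactly the one given by the central limit theorem. For a centered sum $S_n=f(X_1)+\dots+f(X_n)$ along a Markov chain, with asymptotic variance $\sigma^2>0$, the corresponding statement is

$$\mathbb P(|S_n|\ge x)\le C\exp\Big[-\frac{x^2}{2(n\sigma^2+Mx)}\Big],\qquad n\ge1,\ x>0. \tag{1.1}$$

Bounds of this shape, with $\sigma^2$ or a larger proxy, have been obtained under spectral conditions by Lezaud (2001), Gao et al. (2014), Paulin (2015), Huang and Li (2024) and Zhu (2026). Regeneration methods need no spectral condition, but lose a factor in the variance or produce additional terms. See Adamczak (2008), Bertail and Clémençon (2009), Adamczak and Bednorz (2015) and Lemańczyk (2021).

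Our starting point is the paper of Bertail and Ciołek (2019), who impose Bernstein's moment condition on the sums of $f$ over regeneration blocks. They point out in their Remark 3.5 that their first inequality asks only for a finite mean return time, as does the central limit theorem. Its variance factor is large, and to reduce it they assume an exponential moment of the return time (their Theorem 3.8). We ask how small this factor can be made, and what must be assumed about the return time.

We show that for every positive recurrent regenerative chain, and every $f$ whose block sums have a third moment, (1.1) forces the return time to have tail $O(t^{-3/2})$. Under exponential moment conditions on the sums within blocks, this tail condition is also sufficient, and it determines the best $M$ up to numerical factors and the scale of the block sums. Under the same conditions we compute the price of a nearly exact variance for heavier power tails. Finally, for bounded $f$ supported by a small set of an aperiodic positive Harris chain, we prove that (1.1) is equivalent to $\beta$-mixing at rate $n^{-1/2}$.

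The exponent has a simple informal explanation. Long blocks consume time without contributing much to $S_n$. A deviation of probability $e^{-u}$ can afford to avoid the blocks longer than $n/u$. This increases the variance by the fraction of time that those blocks usually occupy. Inequality (1.1) tolerates a relative increase of order $\sqrt{u/n}$ only.

Section 2 fixes the notation. Section 3 contains the lower bound and the matching inequality, and then treats larger variance factors and Harris chains. A renewal lemma is proved in the Appendix.

## 2. Preliminaries

Let $X$ be a $\psi$-irreducible positive recurrent Markov chain on a countably generated space, with kernel $\Pi$, invariant law $\mu$ and initial law $\nu$ (see Meyn and Tweedie, 1993). Until Section 3.2 we assume that $X$ has an accessible atom $A$, which is reached $\mathbb P_\nu$-almost surely. Put $\tau=\inf\{k\ge1:X_k\in A\}$ and $\alpha=\mathbb E_A\tau=1/\mu(A)$. The blocks between consecutive visits to $A$ are i.i.d.

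Let $f$ be $\mu$-integrable with $\mu(f)=0$, and write

$$\xi=S_\tau,\qquad W=\max_{k\le\tau}|S_k|,\qquad \sigma^2=\mathbb E_A\xi^2/\alpha .$$

Then $\mathbb E_A\xi=0$. We always assume $0<\sigma<\infty$.

**Definition 2.1.** Let $a\ge0$ and $M>0$. We say that $B(a,M)$ holds if there is $C<\infty$ such that

$$\mathbb P_\nu(|S_n|\ge x)\le C\exp\Big[-\frac{x^2}{2((1+a)n\sigma^2+Mx)}\Big]\qquad\text{for all } n\ge1,\ x>0 .$$

We denote by $M(a)\in[0,\infty]$ the infimum of such $M$.

Given $a$ and $M$, we associate with $\theta\in(0,1/M)$ the numbers

$$\lambda=\theta(1-\theta M/2),\qquad \psi=(1+a)\sigma^2\theta^2/2 . \tag{2.1}$$

They satisfy $0<\lambda\le\min(\theta,1/(2M))$ and $\lambda^2\le2\psi/\sigma^2$. Maximizing a quadratic in $\theta$ gives

$$\frac{x^2}{2((1+a)n\sigma^2+Mx)}=\max_{0<\theta<1/M}(\lambda x-n\psi). \tag{2.2}$$

For $r>0$ let $V_r=1-e^{-r\tau}$. We measure the tail of $\tau$ by

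$$K=\sup_{t>0}\frac{t^{3/2}\,\mathbb P_A(\tau>t)}{\alpha},\qquad H(r)=\frac{\mathbb E_A[r\tau-V_r]}{\alpha r}=\frac1\alpha\int_0^\infty(1-e^{-rt})\,\mathbb P_A(\tau>t)\,dt .$$

Clearly $0<H<1$, and $H(r)\to0$ as $r\to0$. The two expressions for $H$ give, respectively,

$$\mathbb P_A(\tau>t)\le\frac{2\alpha}{t}H(2/t),\qquad H(r)\le2K\sqrt{\pi r}. \tag{2.3}$$

Hence $K<\infty$ if and only if $H(r)=O(\sqrt r)$ as $r\to0$. Moreover, $r\tau-V_r=\sum_{k\ge2}V_r^k/k$, and $v^2/2+v^3/3+v^4/4\ge v^3$ for $v\ge0$. Therefore

$$\mathbb E_AV_r=\alpha r(1-H(r)),\qquad \mathbb E_AV_r^2\le2\alpha rH(r),\qquad \mathbb E_AV_r^3\le\alpha rH(r). \tag{2.4}$$

The $\beta$-mixing coefficients are the nonincreasing numbers

$$\beta_n=\int\sup_B|\Pi^n(x,B)-\mu(B)|\,\mu(dx).$$

**Lemma 2.2.** *Let $u(k)=\mathbb P_A(X_k\in A)$. Then $K<\infty$ if and only if*

$$\sum_{k\ge0}e^{-rk}\big(u(k)-1/\alpha\big)=O(r^{-1/2})\qquad\text{as } r\to0 .$$

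*If $X$ is aperiodic, both conditions are equivalent to $\beta_n=O(n^{-1/2})$.*

The proof is given in the Appendix.

## 3. Lower bounds and matching exponential inequalities

For the upper bounds we use the following conditions, with a common constant $M_1>0$.

- **A1.** (Bernstein's condition for block sums) $\mathbb E_A|\xi|^k\le\frac12k!\,\alpha\sigma^2M_1^{k-2}$ for all integers $k\ge2$.
- **A2.** (Initial block) $C_1=\mathbb E_\nu e^{W/M_1}<\infty$.
- **A3.** (Regenerative block) $C_2=\mathbb E_Ae^{W/M_1}<\infty$.

These are versions of A1–A3 of Bertail and Ciołek (2019). Their A3 implies ours. Our A2 is stronger than theirs, which concerns only the sum over the whole initial block. The quantity $\sigma^2(f)$ in their A1 and in their inequalities plays the role of the block variance, which is $\alpha\sigma^2$ here.

**Remarks 3.1.** We first place the results among the closest earlier ones.

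1. Adamczak and Bednorz (2015) obtain variance factors arbitrarily close to one for strongly aperiodic, geometrically ergodic chains. Lemańczyk (2021) treats bounded functions of general geometrically ergodic chains, with a numerical factor in the variance and a factor $\log n$ in the scale. For the functions considered here, we reach the factor one under a polynomial tail condition and show that this condition is necessary.
2. Dedecker and Gouëzel (2015) show that subgaussian concentration of all functionals with bounded differences characterizes geometric ergodicity. Corollary 3.6 and Theorem 3.10 are characterizations in the same spirit, in which a single function detects the mixing rate.
3. Tilting the blocks is classical (Ney and Nummelin, 1987). Moderate and large deviation principles without exponential moments of the waiting times are due to Tsirelson (2013) and Zamparo (2023). The finiteness of $M(a)$ for $a>0$ is a nonasymptotic counterpart of the moderate deviation principle. The case $a=0$ depends on the next order.
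4. Banerjee and Alquier (2026) also assume only a finite mean block length. Their inequality covers all bounded functions, and is normalized by observed squared block lengths rather than by $n\sigma^2$.

We begin with the lower bound, which does not use A1–A3.

**Theorem 3.2.** *Assume that $m_3=\mathbb E_A|\xi|^3/\mathbb E_A\xi^2<\infty$. If $B(0,M)$ holds, then*

$$M\ge\sigma K/5-m_3 .$$

*In particular, $\mathbb P_A(\tau>t)=O(t^{-3/2})$. The same is true if $C$ is allowed to grow like $e^{o(n)}$.*

*Remark 3.3.* The third moment cannot be replaced by a moment of order $k\in[2,3)$. Take a chain whose return time has tail of order $t^{-p}$, with $k/2<p<3/2$. Add a coordinate consisting of i.i.d. symmetric signs independent of the chain, and let $f$ be that coordinate. Then $K=\infty$, and $\mathbb E_A|\xi|^k<\infty$ by Khintchine's inequality. However, $S_n$ is a simple random walk, so (1.1) holds.

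*Proof of Theorem 3.2.* For later use, suppose first that $B(a,M)$ holds for some $a\ge0$. Define

$$G(\lambda,\psi)=\mathbb E_Ae^{\lambda\xi-\psi\tau}.$$

Fix $\theta\in(0,1/M)$. By (2.2), $\mathbb P_\nu(|S_n|\ge x)\le e^{o(n)}e^{n\psi-\lambda x}$. Integration in $x$ yields

$$\sum_{n\ge1}e^{-n\psi'}\,\mathbb E_\nu e^{\lambda'S_n}<\infty\qquad\text{whenever } |\lambda'|<\lambda,\ \psi'>\psi. \tag{3.1}$$

Keeping only the times of visits to $A$, we bound this sum from below by

$$\mathbb E_\nu\big[e^{\lambda'S_\tau-\psi'\tau}\big]\sum_{k\ge0}G(\lambda',\psi')^k .$$

Thus $G(\lambda',\psi')<1$, and Fatou's lemma gives $G(\pm\lambda,\psi)\le1$. Averaging over the two signs and using $\cosh y\ge1+y^2/2$, we obtain

$$\mathbb E_AV_\psi\ge\tfrac12\lambda^2\,\mathbb E_A[\xi^2(1-V_\psi)].$$

With $\rho=\mathbb E_A[\xi^2V_\psi]/\mathbb E_A\xi^2$, this reads

$$(1+a)(1-H(\psi))\ge(1-\theta M/2)^2(1-\rho). \tag{3.2}$$

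The right side is at least $1-\theta M-\rho$, so

$$H(\psi)\le a+\theta M+\rho. \tag{3.3}$$

Now let $a=0$. Young's inequality gives $\xi^2V_\psi\le\frac23\theta|\xi|^3+V_\psi^3/(3\theta^2)$. By (2.4), it follows that $\rho\le\frac23\theta m_3+H(\psi)/6$. Therefore

$$H(\sigma^2\theta^2/2)\le\tfrac65\,\theta(M+m_3).$$

This also holds for $\theta\ge1/M$, since $H<1$. Taking $\theta=2/(\sigma\sqrt t)$ and using (2.3), we get $\sigma K\le\frac{24}5(M+m_3)$. $\square$

The next inequality shows that the lower bound has the right order.

**Theorem 3.4.** *Assume A1–A3 and $K<\infty$. Then for all $n\ge1$ and $x>0$,*

$$\mathbb P_\nu(|S_n|\ge x)\le C_0\exp\Big[-\frac{x^2}{2\big(n\sigma^2+(28\sigma K+14M_1)x\big)}\Big],$$

*where $C_0=2C_1\big(e\alpha+2C_2M_1^2/\sigma^2\big)$.*

The following lemma handles the random number of blocks and the incomplete blocks together, so that $x$ need not be split into parts.

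**Lemma 3.5.** *Assume A2 and A3, and let $a\ge0$, $M\ge2M_1$. If $G(\pm\lambda,\psi)\le1$ for all $\theta\in(0,1/M)$, then $B(a,M)$ holds with $C=C_0$.*

*Proof.* The weights $\pi(\ell)=\mathbb E_A[e^{\lambda\xi-\psi\tau};\tau=\ell]$ form a subprobability on the positive integers. Hence their renewal sequence $u_\pi=\sum_{k\ge0}\pi^{*k}$ is bounded by one. Decomposing at the last visit to $A$, we get

$$\mathbb E_Ae^{\lambda S_n-n\psi}=\sum_{j=0}^nu_\pi(n-j)\,\mathbb E_A[e^{\lambda S_j-j\psi};\tau>j]\le\mathbb E_A\sum_{j=0}^{\tau-1}e^{\lambda S_j-j\psi}.$$

The term $j=0$ equals one. For the other terms we use $e^{\lambda S_j}\le e+\lambda^2W^2e^{\lambda W}$ and $\sum_{j\ge1}e^{-j\psi}\le1/\psi$. Since $\lambda M_1\le1/4$ and $y^2\le e^{3y/4}$ for $y\ge0$, we obtain

$$\mathbb E_Ae^{\lambda S_n-n\psi}\le e\alpha+\frac{\lambda^2}{\psi}\,\mathbb E_A[W^2e^{\lambda W}]\le e\alpha+\frac{2C_2M_1^2}{\sigma^2}.$$

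By the strong Markov property at $\tau\wedge n$, starting from $\nu$ multiplies this bound by at most $\mathbb E_\nu e^{\lambda W}\le C_1$. The same argument applies to $-f$. Markov's inequality and (2.2) finish the proof. $\square$

*Proof of Theorem 3.4.* Let $a\ge0$ and $M\ge2M_1$. Since $\mathbb E_A\xi=0$, condition A1 gives

$$
\begin{aligned}
G(\pm\lambda,\psi)&=1-\mathbb E_AV_\psi\mp\lambda\mathbb E_A[\xi V_\psi]+\mathbb E_A\big[(e^{\pm\lambda\xi}-1\mp\lambda\xi)e^{-\psi\tau}\big]\\
&\le1-\alpha\psi(1-H(\psi))+\lambda\mathbb E_A[|\xi|V_\psi]+\frac{\alpha\sigma^2\lambda^2}{2(1-M_1\lambda)} .
\end{aligned}
$$

Consequently $G(\pm\lambda,\psi)\le1$ as soon as

$$(1+a)(1-\eta(\theta))\ge(1-\theta M/2)^2,\quad\text{where}\quad \eta(\theta)=H(\psi)+\frac{\theta\,\mathbb E_A[|\xi|V_\psi]}{\alpha\psi}+M_1\theta. \tag{3.4}$$

The middle term of $\eta$ is at most $\theta\,\mathbb E_A[|\xi|\tau]/\alpha$. We have

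$$\mathbb E_A[|\xi|\tau]\le\int_0^\infty\!\!\int_0^\infty\min\{\mathbb P_A(|\xi|>y),\alpha Kt^{-3/2}\}\,dt\,dy=3(\alpha K)^{2/3}\int_0^\infty\mathbb P_A(|\xi|>y)^{1/3}dy .$$

By A1, $\mathbb P_A(|\xi|>y)\le\alpha\sigma^2\min(y^{-2},12M_1^2y^{-4})$. The last integral is thus at most $6\cdot12^{1/6}(\alpha\sigma^2M_1)^{1/3}$, and

$$\mathbb E_A[|\xi|\tau]/\alpha\le27.3\,(\sigma K)^{2/3}M_1^{1/3}\le18.2\,\sigma K+9.1\,M_1 .$$

Now take $a=0$ and $M=28\sigma K+14M_1$. By (2.3), $H(\psi)\le\sqrt{2\pi}\,\sigma K\theta$, so $\eta(\theta)\le\frac34\theta M$. On the other hand, $(1-\theta M/2)^2\le1-\frac34\theta M$ for $\theta M\le1$. Hence (3.4) holds and Lemma 3.5 applies. $\square$

Since A1 implies $m_3\le3M_1$, the two theorems and Lemma 2.2 give the following.

**Corollary 3.6.** *Under A1–A3,*

$$\sigma K/5-3M_1\le M(0)\le28\sigma K+14M_1 .$$

*Thus (1.1) holds for some $C$ and $M$ if and only if $\mathbb P_A(\tau>t)=O(t^{-3/2})$. For an aperiodic chain, this is equivalent to $\beta_n=O(n^{-1/2})$.*

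### 3.1. Variance factors larger than one

Suppose first that nothing is known about $\tau$ except its mean. Theorem 3.4 of Bertail and Ciołek (2019) then has the variance factor $90^2\alpha$. The best factor is exactly $\alpha$.

**Proposition 3.7.** *Under A1–A3, $B(\alpha-1,2M_1)$ holds with $C=C_0$. Conversely, let $1\le1+a<\alpha$ and $M>0$ be given. There are a finite chain with mean return time $\alpha$, started in its atom, and a centered $f$ with $|\xi|=W=1$, for which $B(a,M)$ fails.*

*Proof.* Let $1+a=\alpha$ and $M=2M_1$. Then $\lambda^2\le\theta^2(1-M_1\lambda)$. As $\tau\ge1$,

$$G(\pm\lambda,\psi)\le\exp\Big[-\psi+\frac{\alpha\sigma^2\lambda^2}{2(1-M_1\lambda)}\Big]\le1,$$

and Lemma 3.5 gives the first claim.

For the converse, take an integer $L>\alpha-1$. The states are $(\pm1,0)$, $(\pm1,L)$ and $(0,k)$ for $0\le k<L$. Let $f$ be the first coordinate, and let $A$ be the set where the second coordinate is zero. A state with second coordinate $k\ge1$ moves to $(0,k-1)$. From $A$, the first coordinate becomes a symmetric sign. Independently, the second becomes $L$ with probability $(\alpha-1)/L$, and $0$ otherwise.

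Then $\mathbb E_A\tau=\alpha$, $|\xi|=W=1$ and $\sigma^2=1/\alpha$. As $L\to\infty$, we have $\rho=\mathbb E_AV_\psi\to1-e^{-\psi}\le\psi$. If $B(a,M)$ held for every $L$, then (3.2) and (2.4) would give

$$(1+a)/\alpha\ge(1-\theta M/2)^2e^{-\psi}.$$

This is false for small $\theta$. $\square$

For a fixed chain, every factor larger than one is attainable at the expense of the scale. For power tails we can compute this expense exactly.

**Theorem 3.8.** *Under A1–A3, $M(a)<\infty$ for every $a>0$. Suppose in addition that $\mathbb P_A(\tau>t)\sim ct^{-p}$ with $c>0$ and $1<p<3/2$. Put*

$$q=2p-2,\qquad\kappa=\frac{c\,\Gamma(2-p)}{\alpha(p-1)}\Big(\frac{\sigma^2}2\Big)^{p-1}.$$

*Then*

$$M(a)\sim q\,\kappa^{1/q}\Big(\frac{1-q}a\Big)^{(1-q)/q}\qquad\text{as } a\to0 .$$

*Proof.* By the Cauchy–Schwarz inequality and (2.4), the middle term of $\eta$ is at most $2\sqrt{H(\psi)}$. So $\eta(\theta)\to0$ as $\theta\to0$. For fixed $a>0$ and large $M$, condition (3.4) therefore holds on $(0,1/M)$. This proves the first claim.

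For the second, dominated convergence gives

$$H(r)\sim\frac{c\,\Gamma(2-p)}{\alpha(p-1)}\,r^{p-1}\qquad\text{as } r\to0 .$$

Hölder's inequality gives $\mathbb E_A[|\xi|\tau]<\infty$. Also $\mathbb E_A[\xi^2V_\psi]\le(\alpha\psi\,\mathbb E_A\xi^4)^{1/2}$. Hence, as $(a,\theta)\to0$,

$$H(\psi)\sim\eta(\theta)\sim\kappa\theta^q,\qquad\rho=O(\theta).$$

The asserted equivalent of $M(a)$ equals

$$m(a)=\max_{\theta>0}\frac{\kappa\theta^q-a}{\theta},$$

and the maximum is attained when $\kappa\theta^q=a/(1-q)$. Inequality (3.3) is trivially true for $\theta\ge1/M$, so we may apply it at this maximizer. It gives $M(a)\ge(1-o(1))m(a)$.

Conversely, fix $\epsilon\in(0,1)$ and let $M=(1+\epsilon)m(a)$, which tends to infinity. On $(0,1/M)$ we have $(1+a)\eta(\theta)\le\kappa_a\theta^q$, where $\kappa_a\to\kappa$. So (3.4) follows from

$$\kappa_a\theta^q\le a+\theta M(1-\theta M/4). \tag{3.5}$$

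If $\theta M\le\epsilon$, then (3.5) holds for small $a$, because $(\kappa_a\theta^q-a)/\theta\le(\kappa_a/\kappa)^{1/q}m(a)$ and $(1+\epsilon)(1-\epsilon/4)>1$. If $\epsilon<\theta M<1$, the left side of (3.5) is at most $\kappa_aM^{-q}\to0$, while the right side exceeds $3\epsilon/4$. Thus $M(a)\le(1+\epsilon)m(a)$ for small $a$. $\square$

*Example 3.9.* Consider the nearest neighbor walk on the nonnegative integers, reflected at $0$, which moves up from $x\ge1$ with probability $x/(2x+d)$, where $d>1$. Its invariant masses are of order $x^{-d}$. By Alexander (2011, Theorem 2.1), $\mathbb P_0(\tau>t)\sim ct^{-(1+d)/2}$ for some $c>0$.

Let $f$ be finitely supported and centered, with $\sigma>0$. The number of visits to a finite set before $\tau$ has geometric tails, uniformly in the starting point, so A1–A3 hold. Hence (1.1) holds exactly when $d\ge2$, that is, when the invariant law is no heavier than a Cauchy law. For $1<d<2$, the scale $M(a)$ is of order $a^{-(2-d)/(d-1)}$.

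### 3.2. General Harris recurrent case

We now drop the atom. Let $X$ be aperiodic and positive Harris recurrent, so that $\Pi^n(x,\cdot)\to\mu$ in total variation for every $x$. A set $D$ is small if

$$\Pi^m(x,\cdot)\ge\delta\,\mathbb I_D(x)\,\Phi(\cdot)$$

for some $m\ge1$, some $\delta\in(0,1)$ and some probability $\Phi$.

**Theorem 3.10.** *Let $D$ be a small set with $\mu(D)>0$. Let $f$ be bounded, with $f=0$ outside $D$ and $\mu(f)=0$. Then $\sigma^2=\lim_n\operatorname{Var}_\mu(S_n)/n$ exists. If $\sigma>0$, the following are equivalent.*

1. *$\beta_n=O(n^{-1/2})$.*
2. *Inequality (1.1) holds for some initial law and some $C,M$.*
3. *Inequality (1.1) holds for all initial laws, with common constants $C,M$.*

When $m>1$, the usual blocks are only one-dependent, and separating odd blocks from even ones loses the exact variance. We use instead the resolvent

$$R=(2I-\Pi)^{-1}=\sum_{k\ge0}2^{-k-1}\Pi^k,$$

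whose blocks are independent. The exponential weight $e^{\lambda f-\psi}$ for $\Pi$ corresponds to the weight $2-e^{\psi-\lambda f}$ for $R$. The splitting construction and the bounded solutions of Poisson's equation used below are classical (see Nummelin, 1984). Resolvents are also used for multiplicative functionals by Kontoyiannis and Meyn (2003).

*Proof.* Each kernel $Q\in\{\Pi^m,R\}$ is aperiodic and positive Harris recurrent. It satisfies $Q\ge s\otimes\Phi$, with $s=\delta\mathbb I_D$ and $s=2^{-m-1}\delta\mathbb I_D$ respectively.

Let $(X_k,Y_k)$ be the split chain of $Q$, with law $\check{\mathbb P}$, and let $T=\min\{k\ge0:Y_k=1\}$. A block has the law of $(X_0,\dots,X_T)$ with $X_0\sim\Phi$. We have $\alpha=1/\mu(s)$ and $u(k)=\Phi Q^{k-1}s$ for $k\ge1$. For $Q\in\{\Pi,\Pi^m,R\}$ put

$$\Delta_Q(r)=\sum_{k\ge0}e^{-rk}\big(\Phi Q^k\mathbb I_D-\mu(D)\big).$$

By Lemma 2.2, the split chain of $Q\in\{\Pi^m,R\}$ has $K<\infty$ if and only if $\Delta_Q(r)=O(r^{-1/2})$.

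Suppose that $\mu(h)=0$ and $\sup_x\check{\mathbb E}_x\sum_{k\le T}|h(X_k)|<\infty$. Then $\hat h(x)=\check{\mathbb E}_x\sum_{k\le T}h(X_k)$ is a bounded solution of $\hat h-Q\hat h=h$. Indeed, $\hat h=h+(Q-s\otimes\Phi)\hat h$ and $\Phi\hat h=\alpha\mu(h)=0$. By ergodicity, bounded solutions are unique up to a constant.

*Step 1: the skeleton.* Let $Q=\Pi^m$ and $0\le j<m$. Choose $\ell$ and $k_0$ with $j+m+\ell=mk_0$ and $\Phi\Pi^\ell(D)>0$. The minorization gives $Q^{k_0}s\ge c\,\Pi^j\mathbb I_D$ with $c>0$. Furthermore,

$$\check{\mathbb E}_x\sum_{k\le T}Q^{k_0}s(X_k)=\sum_k\check{\mathbb P}_x(T\ge k,\,Y_{k+k_0}=1)\le\sum_k\check{\mathbb P}_x(k\le T\le k+k_0)\le k_0+1 .$$

So $\hat h$ is bounded for every centered $h$ dominated by a multiple of $\sum_{j<m}\Pi^j\mathbb I_D$.

Take first $h=\Pi^j\mathbb I_D-\mathbb I_D$. The partial sums of $\sum_k\Phi Q^kh$ are bounded, and hence so are its Abel sums. This gives

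$$\Delta_\Pi(r)=\Big(\sum_{j<m}e^{-rj}\Big)\Delta_Q(mr)+O(1).$$

If $\Delta_\Pi(r)=O(r^{-1/2})$, Lemma 2.2 shows that the split chain of $Q$ has mixing coefficients $O(n^{-1/2})$. The same then holds for $Q$, and for $\Pi$ by monotonicity. Conversely, $\mu\ge\delta\mu(D)\Phi$ implies $|\Phi\Pi^k\mathbb I_D-\mu(D)|\le\beta_k/(\delta\mu(D))$. Thus (1) is equivalent to $\Delta_\Pi(r)=O(r^{-1/2})$.

Take next $h=\sum_{j<m}\Pi^jf$ and $g=\hat h$. The bounded centered function $g-\Pi g-f$ is annihilated by $\sum_{j<m}\Pi^j$. It is therefore $Q$-invariant, and hence zero. So $g$ is a bounded solution of

$$g-\Pi g=f .$$

The usual martingale decomposition now shows that $\sigma^2$ exists and equals $\mu(g^2-(\Pi g)^2)=\mu(2fg-f^2)$.

*Step 2: the resolvent.* From now on, $s,T,\tau,\xi,\alpha,H,K$ refer to the split chain of $R$, and $\check{\mathbb E}$ denotes expectation for one of its blocks. For $0<z<1$,

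$$\sum_{k\ge0}z^kR^k=I+z\sum_{j\ge0}(2-z)^{-j-1}\Pi^j .$$

With $z=e^{-r}$ this gives $\Delta_R(r)=\frac z{2-z}\Delta_\Pi(\log(2-z))+O(1)$, where $\log(2-z)\sim r$. By Step 1, statement (1) is equivalent to $K<\infty$.

Let $N$ be the number of visits to $D$ up to time $T$. It has geometric tails uniformly in the starting point, since each visit ends the block with probability $2^{-m-1}\delta$. Let $\zeta$ be the sum of $f^2$ over a block. Both $|\xi|$ and $\zeta$ are bounded by a multiple of $N$.

Expanding the square gives $\check{\mathbb E}\xi^2=\alpha\mu(2f\hat f-f^2)$. The function $g+f=(2I-\Pi)g$ solves $(I-R)(g+f)=f$, so it differs from $\hat f$ by a constant. Since $\check{\mathbb E}\zeta=\alpha\mu(f^2)$, we obtain

$$\check{\mathbb E}[\xi^2-2\zeta]=\alpha\sigma^2. \tag{3.6}$$

*Step 3: an expansion.* Use (2.1) with $a=0$ and small $\theta$, now allowing $\lambda$ to have either sign. Put

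$$w=2-e^{\psi-\lambda f},\qquad\chi_0(x)=\check{\mathbb E}_x\prod_{k=0}^Tw(X_k),\qquad\widehat G(\lambda,\psi)=\Phi\chi_0 .$$

For small $\theta$ we have $w>1/2$. Define $r$ by $e^{-r}=2-e^\psi$, so that $r=\psi+O(\theta^4)$. Since $\log(2-e^y)=-y-y^2+O(|y|^3)$ and $f$ vanishes outside $D$,

$$\log w=-r+\lambda f-\lambda^2f^2+O(\theta^3)\,\mathbb I_D .$$

The product of $w$ over a block is therefore

$$e^{-r\tau}\Big[1+\lambda\xi+\tfrac12\lambda^2(\xi^2-2\zeta)+O\big(\theta^3N^3e^{O(\theta)N}\big)\Big].$$

By the Cauchy–Schwarz inequality, $\check{\mathbb E}[N^2V_r]=O(\theta)$. Taking expectations and using (2.4) and (3.6), we get

$$\frac{\widehat G(\lambda,\psi)-1}{\alpha\psi}=H(r)-\theta M\Big(1-\frac{\theta M}4\Big)-\frac{\lambda\,\check{\mathbb E}[\xi V_r]}{\alpha\psi}+O(\theta). \tag{3.7}$$

The implied constant does not depend on $M$.

*Step 4: (2) implies (1).* We may assume $M>0$. The derivation of (3.1) did not use an atom, so it applies here. Take $(\lambda',\psi')$ close to $(\lambda,\psi)$, with $|\lambda'|<|\lambda|$ and $\psi'>\psi$. Define $w$ and $\chi_0$ with these parameters, and put

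$$b=e^{\lambda'f-\psi'},\qquad\varphi(x)=\sum_{n\ge0}\mathbb E_x\prod_{i=0}^nb(X_i),$$

where the expectation refers to the original chain. Then $\varphi>0$ and $\varphi\ge b\,\Pi\varphi$. By (3.1), $\nu\Pi\varphi<\infty$, so $\varphi(x_0)<\infty$ for some $x_0$.

As $1/b=2-w$, we have $2\varphi\ge w\varphi+\Pi\varphi$. Iteration gives $\varphi\ge R(w\varphi)$. Hence $\chi=w\varphi$ satisfies $\chi\ge wR\chi$. In particular,

$$Rs(x_0)\,\Phi\chi\le R^2\chi(x_0)\le4\chi(x_0),$$

so $0<\Phi\chi<\infty$. Iterating the inequality

$$\chi\ge ws\,\Phi\chi+w(R-s\otimes\Phi)\chi$$

yields $\chi\ge(\Phi\chi)\chi_0$. Integrating against $\Phi$, we find $\widehat G(\lambda',\psi')\le1$.

By Fatou's lemma, $\widehat G(\pm\lambda,\psi)\le1$. Averaging (3.7) over the two signs gives $H(r)\le\theta M+O(\theta)=O(\sqrt r)$. So $K<\infty$, which is (1).

*Step 5: (1) implies (3).* If $K<\infty$, then $H(r)=O(\theta)$. Also $\check{\mathbb E}[|\xi|\tau]<\infty$ by Hölder's inequality, so the third term on the right of (3.7) is $O(\theta)$. Thus, for large $M$, we have $\widehat G(\pm\lambda,\psi)\le1$ for all $\theta\in(0,1/M)$. Below, $C$ denotes constants independent of $\theta$, $n$ and $\nu$.

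Since $w\le1+\theta\|f\|_\infty\mathbb I_D$ and $N$ has geometric tails, $s/2\le\chi_0\le C$ when $M$ is large. Moreover,

$$\chi_0=wR\chi_0+ws(1-\widehat G)\ge wR\chi_0 .$$

Hence $\varphi=R\chi_0$ satisfies $s/4\le\varphi\le C$ and $2\varphi-\Pi\varphi=\chi_0\ge w\varphi$. The last inequality says that $e^{\lambda f-\psi}\Pi\varphi\le\varphi$.

Put $Z_n=e^{\lambda S_n-n\psi}$ for the original chain. It follows that $\mathbb E_\nu[Z_{n-1}\varphi(X_n)]$ is nonincreasing in $n$, and so

$$\mathbb E_\nu[Z_{n-1}\mathbb I_D(X_n)]\le C. \tag{3.8}$$

It remains to remove the indicator. Enlarge $M$ so that $|\lambda|\,\|g\|_\infty\le1/2$, and let $y_n=\mathbb E_\nu[Z_n(1+\lambda\Pi g(X_n))]$. Poisson's equation and the support condition on $f$ give

$$e^{\lambda f}(1+\lambda\Pi g)\le1+\lambda g+C\lambda^2\mathbb I_D .$$

Together with (3.8), this shows that $y_n\le e^{-\psi}(y_{n-1}+C\lambda^2)$. Therefore

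$$\mathbb E_\nu Z_n\le2y_n\le3+C\lambda^2/\psi\le C .$$

Markov's inequality and (2.2) give (3). Finally, (3) obviously implies (2). $\square$

## Appendix

*Proof of Lemma 2.2.* The renewal equation and (2.4) give $\sum_ke^{-rk}u(k)=1/\mathbb E_AV_r=1/(\alpha r(1-H(r)))$. Hence

$$\sum_{k\ge0}e^{-rk}\big(u(k)-1/\alpha\big)=\frac{H(r)}{\alpha r(1-H(r))}+O(1),$$

and the first equivalence follows from (2.3). Since $|u(k)-1/\alpha|\le\alpha\beta_k$, the condition $\beta_n=O(n^{-1/2})$ implies $K<\infty$.

Conversely, let $X$ be aperiodic with $K<\infty$. The scalar case of Gouëzel (2004, Theorem 1.1) states that an aperiodic renewal sequence with $\mathbb P_A(\tau>n)=O(n^{-3/2})$ satisfies

$$u(n)=\frac1\alpha+\frac1{\alpha^2}\sum_{k>n}\mathbb P_A(\tau>k)+O(1/n).$$

So $u(n)-1/\alpha=O(n^{-1/2})$. Now compare the identities

$$\mathbb P_A(X_n\in B)=\sum_{j=1}^nu(n-j)\,\mathbb P_A(X_j\in B,\tau\ge j),\qquad\mu(B)=\frac1\alpha\sum_{j\ge1}\mathbb P_A(X_j\in B,\tau\ge j).$$

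Uniformly in $B$, the difference is at most

$$d_n=\sum_{j=1}^n|u(n-j)-1/\alpha|\,\mathbb P_A(\tau\ge j)+\sum_{j>n}\mathbb P_A(\tau\ge j).$$

Splitting the first sum at $n/2$ shows that $d_n=O(n^{-1/2})$. Since $\mathbb P_\mu(\tau=j)=\mathbb P_A(\tau\ge j)/\alpha$, we conclude that

$$\beta_n\le\mathbb P_\mu(\tau>n/2)+\sup_{k\ge n/2}d_k=O(n^{-1/2}).\qquad\square$$
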